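\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent Proof.\quad}{\hfill$\square$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}_{\mathbb{G}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the maximum principles for stochastic Volterra
integral equations with jumps and smooth kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the maximum principles of Agram, {\O}ksendal and
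Yakhlef for stochastic Volterra integral equations (SVIE) with jumps and
partial information. The setting is theirs: a convex control set, square
integrable kernels that are differentiable in the first time variable, and
bounded derivatives in the state and the control.\newline
- We obtain an exact formula for the increment of the performance functional
from the It\^o isometry and one ordinary integration by parts.\newline
- We deduce the sufficient and the necessary principle from this formula,
without Malliavin calculus, It\^o's formula or a linearised state
equation.\newline
- We do not assume that the adjoint processes are differentiable in time. When
the noise generates the filtration, we show that they exist with all the
regularity that the proof needs.
\end{abstract}

\section{Introduction}

A controlled system with memory can be described by a stochastic Volterra
integral equation (SVIE)
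\begin{equation}\label{svie}
\begin{aligned}
X(t)=\xi(t)&+\int_0^t b(t,s,X(s),u(s))\,ds
+\int_0^t\sigma(t,s,X(s),u(s))\,dB(s)\\
&+\int_0^t\!\int_{\R_0}\gamma(t,s,X(s),u(s),\zeta)\,\tilde N(ds,d\zeta);
\qquad t\in[0,T].
\end{aligned}
\end{equation}
We work on a space $(\Omega,\cF,\mathbb F=\{\cF_t\},P)$ with the usual
conditions. It carries a Brownian motion $B$ and an independent Poisson random
measure $N$ with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$, and
$\tilde N$ is the compensated measure. The controller, who may have only
partial information, chooses $u$ so as to maximise
\begin{equation}\label{perf}
J(u)=\E\Big[\int_0^T f(t,X(t),u(t))\,dt+g(X(T))\Big].
\end{equation}

Building on Agram and {\O}ksendal \cite{AO}, Agram, {\O}ksendal and Yakhlef
\cite[Theorems 4.3 and 4.4]{AOY} proved a sufficient and a necessary maximum
principle for this problem. Their adjoint processes
$p(t),q(t,s),r(t,s,\zeta)$ solve a backward stochastic Volterra integral
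equation (BSVIE). They put both equations in differential form, which requires
stochastic Fubini arguments and the assumption that $q$ and $r$ are $C^1$ in
$t$. They then localise, apply It\^o's product rule, and treat the memory terms
with Hida-Malliavin duality formulas and a representation theorem for BSVIEs.
The computation is done a second time for the derivative of the state. The same
method and the same smoothness assumption are used for delayed equations by
Konan and Aman \cite{KA}.

We prove the same two theorems, with the same Hamiltonian and adjoint equation,
under the hypotheses of \cite{AOY} on the coefficients (Assumption A1 below).
The proof rests on one observation. The pair $(q(t,\cdot),r(t,\cdot))$ is the
image of the random variable
\[
\partial_xg(X(T))+\int_t^T\partial_x\cH(s)\,ds,
\]
where $\cH$ is the Hamiltonian, under a bounded linear map that does not depend
on $t$. It is therefore absolutely continuous in $t$, with a known derivative.
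An ordinary integration by parts in $t$ then produces the Hamiltonian and gives
an exact formula for $J(u)-J(\hat u)$, from which both principles follow. All
that these proofs use about stochastic integrals is the isometry and the
martingale property.

The closest earlier method is the duality principle of Yong \cite{Y1,Y2}
between linear SVIEs and linear BSVIEs; see Popier \cite{P} for a version with
jumps. Hamaguchi \cite{H1} used it to prove both maximum principles without
It\^o's formula, for Brownian noise, full information and an infinite horizon,
and recovered the classical adjoint equation when there is no memory. The
adjoint equation and the Hamiltonian of that approach differ from those of
\cite{AOY}. The first equality in \eqref{parts} below is Yong's computation,
applied directly to the difference of two states. The linear map mentioned
above is the non-anticipating derivative of Di Nunno \cite{D}. Di Nunno and
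Giordano \cite{DG} introduced it into Volterra control in place of the
Malliavin derivative. They keep the differential form and It\^o's formula, and
they avoid the BSVIE of \cite{AOY} because of its smoothness assumption.
Increment formulas go back to Rozonoer \cite{R}, and the use of concavity to
Mangasarian \cite{M}. Our contribution is the observation above and the
resulting short proof.

The paper is organised as follows.\newline
In Section 2 we fix the notation and record the duality formula.\newline
In Section 3 we prove the increment formula and the two maximum
principles.\newline
In Section 4, which is not used in these proofs, we show that the adjoint
equation is well posed when $\mathbb F$ is generated by $B$ and $N$.

\section{Framework}

We use two Hilbert spaces:
\begin{itemize}
\item $K=\R\times\R\times L^2(\nu)$, with inner product $\ip{\cdot}{\cdot}$ and
norm $|\cdot|$.
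\item $\mathbb L^2=L^2([0,T]\times\Omega;K)$, whose elements need not be
adapted.
\end{itemize}
In stochastic integrals, adapted integrands are replaced by predictable
versions. For an adapted $\varphi=(\varphi_0,\varphi_1,\varphi_2)\in\mathbb L^2$
we abbreviate
\[
\int_0^t\varphi(s)\cdot dZ(s):=\int_0^t\varphi_0(s)\,ds+\int_0^t\varphi_1(s)\,dB(s)
+\int_0^t\!\int_{\R_0}\varphi_2(s,\zeta)\,\tilde N(ds,d\zeta).
\]

\subsection{The duality formula}

By the It\^o isometry, the random variables $\int_0^T(0,q,r)\cdot dZ$, with
$(0,q,r)\in\mathbb L^2$ predictable, form a closed subspace of $L^2(P)$. For
$F\in L^2(P)$, let $(q_F,r_F)$ be the integrands of the orthogonal projection
of $F$ on this subspace, and put
\[
\Lambda_sF:=(F,q_F(s),r_F(s,\cdot))\in K.
\]

\begin{proposition}[Duality formula]
The map $\Lambda:L^2(P)\to\mathbb L^2$ is linear, with
$\|\Lambda F\|^2\le(1+T)\E[F^2]$. For every adapted $\varphi\in\mathbb L^2$ and
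$t\in[0,T]$,
\begin{equation}\label{dual}
\E\Big[F\int_0^t\varphi(s)\cdot dZ(s)\Big]
=\E\int_0^t\ip{\Lambda_sF}{\varphi(s)}\,ds.
\end{equation}
\end{proposition}

\begin{proof}
An orthogonal projection is a linear contraction, so the isometry gives the
first claim. In \eqref{dual} the terms containing $\varphi_0$ are identical.
The rest of the integral lies in the subspace. Hence we may replace $F$ by its
projection in that term and apply the isometry.
\end{proof}

\section{Stochastic maximum principles}

Let $U\subset\R$ be convex and let $\mathbb G=\{\cG_t\}$ be a subfiltration of
$\mathbb F$. The admissible controls form a set $\cA$ of c\`adl\`ag,
$U$-valued, $\mathbb G$-adapted processes. With the $K$-valued kernel
$a=(b,\sigma,\gamma)$, equation \eqref{svie} reads
\[
X(t)=\xi(t)+\int_0^ta(t,s,X(s),u(s))\cdot dZ(s).
\]
The symbol $\partial_t$ always refers to the first time variable.

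\medskip
\noindent\emph{Assumption A1}
\begin{itemize}
\item[(i)] \emph{The coefficients are jointly measurable. For $s\le t$,
$a(t,s,x,v)$ and $f(s,x,v)$ are $\cF_s$-measurable, and $g(x)$ is
$\cF_T$-measurable. The kernel $a$ is $C^1$ in $t$. The functions
$a,\partial_ta,f,g$ are $C^1$ in $(x,v)\in\R\times U$, with gradients bounded
by a constant $C$.}
\item[(ii)] \emph{For each $u\in\cA$, \eqref{svie} has an adapted solution $X$
such that $a(s,s,X(s),u(s))$ and $\partial_ta(t,s,X(s),u(s))$ are square
integrable in $(s,\omega)$ and $(t,s,\omega)$ respectively, and the two
integrands in \eqref{perf} are integrable.}
\end{itemize}

\begin{remark}\rm
This is the setting of \cite{AOY}. Part (i) keeps only some of the derivatives
used there. Smoothness of $a$ and $\partial_t a$ is needed only after pairing
with a fixed vector of $K$, so it suffices that $\gamma$ is smooth for each
$\zeta$, with bounds in $L^2(\nu)$. The square integrability in (ii) holds for
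the $L^2$ solutions of \cite[Section 3]{AOY}, since in that paper
$|a|\le C(1+|x|)$ and $\partial_ta$ is bounded. We impose no moment condition
on $u$ itself.
\end{remark}

\subsection{The Hamiltonian and the adjoint equation}

Fix $\hat u\in\cA$, with state $\hat X$. Collect the adjoint processes in
$w(t,s):=(p(t),q(t,s),r(t,s,\cdot))\in K$. In this notation the Hamiltonian of
\cite{AOY} is
\begin{equation}\label{ham}
\cH(s,x,v):=f(s,x,v)+\ip{w(s,s)}{a(s,s,x,v)}
+\int_s^T\ip{w(t,s)}{\partial_ta(t,s,x,v)}\,dt.
\end{equation}
It need not be adapted. We write $\cH_x(s)$ and $\cH_u(s)$ for its derivatives
in $x$ and $v$ at $(\hat X(s),\hat u(s))$, and we put
$G:=\partial_xg(\hat X(T))$. The adjoint BSVIE \cite[(4.5)]{AOY} is
\begin{equation}\label{adj}
p(t)=G+\int_t^T\cH_x(s)\,ds-\int_t^T(0,q(t,s),r(t,s))\cdot dZ(s);
\qquad t\in[0,T].
\end{equation}
As in \cite[(2.8)]{AOY} and \cite{Y2}, the values of $q$ and $r$ for $s<t$ are
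specified by
\begin{equation}\label{msol}
p(t)=\E[p(t)]+\int_0^t(0,q(t,s),r(t,s))\cdot dZ(s).
\end{equation}
A \emph{solution of the adjoint equation} is a function $w$, square integrable
on $[0,T]^2\times\Omega$, such that for each $t$ the processes
$q(t,\cdot),r(t,\cdot)$ are predictable and square integrable and
\eqref{adj}--\eqref{msol} hold. Since \eqref{ham} contains the diagonal values
of $q$ and $r$, these must be tied to the other values.

\medskip
\noindent\emph{Assumption A2}\newline
\emph{The process $w(s,s)$ belongs to $\mathbb L^2$, and for a.e.\ $(s,\omega)$
we have $(q,r)(t,s)\to(q,r)(s,s)$ as $t\uparrow s$.}

\medskip
In \cite{AOY}, $q$ and $r$ are assumed to be $C^1$ in $t$ with square
integrable derivatives. This implies A2, because then
$(q,r)(t,s)=(q,r)(0,s)+\int_0^t\partial_t(q,r)(\tau,s)\,d\tau$.

Under A1 and A2, for a.e.\ $(s,\omega)$ the Hamiltonian is $C^1$ in $(x,v)$,
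and
\begin{equation}\label{rho}
|\nabla\cH(s,x,v)|\le\rho(s):=C\Big(1+|w(s,s)|+\int_s^T|w(t,s)|\,dt\Big),
\qquad \E\int_0^T\rho(s)^2ds<\infty.
\end{equation}
For another control $u\in\cA$, with state $X$, put $\tilde X=X-\hat X$ and
\begin{align*}
D(s)&:=\cH(s,X(s),u(s))-\cH(s,\hat X(s),\hat u(s))-\cH_x(s)\tilde X(s),\\
D_g&:=g(X(T))-g(\hat X(T))-G\tilde X(T).
\end{align*}

\begin{proposition}[Increment formula]\label{incr}
Assume A1, and let $w$ be a solution of the adjoint equation for $\hat u$ that
satisfies A2. Then, for every $u\in\cA$, $D$ and $D_g$ are integrable and
\begin{equation}\label{inc}
J(u)-J(\hat u)=\E\Big[\int_0^TD(s)\,ds+D_g\Big].
\end{equation}
\end{proposition}

\begin{proof}
Let $\tilde a(t,s)=a(t,s,X(s),u(s))-a(t,s,\hat X(s),\hat u(s))$, so that
$\tilde X(t)=\int_0^t\tilde a(t,s)\cdot dZ(s)$. By A1(ii),
$\partial_t\tilde a$ and $\sup_{t\ge s}|\tilde a(t,s)|$ are square integrable.
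Hence $\sup_t\E[\tilde X(t)^2]<\infty$, and each product below has two square
integrable factors. By \eqref{perf} and \eqref{ham}, formula \eqref{inc} says
that
\begin{equation}\label{goal}
\begin{aligned}
&\E\Big[G\tilde X(T)+\int_0^T\cH_x(t)\tilde X(t)\,dt\Big]\\
&\qquad=\E\int_0^T\Big\{\ip{w(s,s)}{\tilde a(s,s)}
+\int_s^T\ip{w(t,s)}{\partial_t\tilde a(t,s)}\,dt\Big\}ds.
\end{aligned}
\end{equation}

\emph{Step 1.} By \eqref{rho}, $\tau\mapsto\Lambda\cH_x(\tau)$ belongs to
$L^2([0,T];\mathbb L^2)$. Take a jointly measurable version and define
\begin{equation}\label{W}
W(t,s):=\Lambda_sG+\int_t^T\Lambda_s\cH_x(\tau)\,d\tau.
\end{equation}
For a.e.\ $(s,\omega)$ this is absolutely continuous in $t$, with
$W(T,s)=\Lambda_sG$ and $\partial_tW(t,s)=-\Lambda_s\cH_x(t)$. Apply
\eqref{dual} with $F=G$ and with $F=\cH_x(t)$, use Fubini's theorem, and then
integrate by parts in $t$ for fixed $(s,\omega)$:
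\begin{equation}\label{parts}
\begin{aligned}
&\E\Big[G\tilde X(T)+\int_0^T\cH_x(t)\tilde X(t)\,dt\Big]\\
&\qquad=\E\int_0^T\Big\{\ip{W(T,s)}{\tilde a(T,s)}
-\int_s^T\ip{\partial_tW(t,s)}{\tilde a(t,s)}\,dt\Big\}ds\\
&\qquad=\E\int_0^T\Big\{\ip{W(s,s)}{\tilde a(s,s)}
+\int_s^T\ip{W(t,s)}{\partial_t\tilde a(t,s)}\,dt\Big\}ds.
\end{aligned}
\end{equation}

\emph{Step 2.} It remains to replace $W$ by $w$. Let
$\pi(t)=G+\int_t^T\cH_x(\tau)\,d\tau$. Since $\Lambda$ is bounded and linear,
$W(t,\cdot)=\Lambda\pi(t)$. Equations \eqref{adj} and \eqref{msol} give
\[
\pi(t)=\E[p(t)]+\int_0^T(0,q(t,s),r(t,s))\cdot dZ(s),
\qquad p(t)=\E[\pi(t)|\cF_t].
\]
Constants are orthogonal to stochastic integrals. So, for each $t$ and a.e.\
$(s,\omega)$,
\[
W(t,s)=(\pi(t),q(t,s),r(t,s)).
\]
Letting $t\uparrow s$ through the rationals and using A2, we get this for $t=s$
as well. Finally, in the last line of \eqref{parts} each $\pi(t)$, $t\ge s$, is
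multiplied by an $\cF_s$-measurable variable, so it may be replaced by $p(t)$.
This proves \eqref{goal}.
\end{proof}

\subsection{A sufficient maximum principle}

Recall that $\E[\,\cdot\,|\cG_t]$ is defined, with its usual properties, for
any variable bounded by an integrable variable times a finite
$\cG_t$-measurable factor: one works on the sets where that factor is bounded.
By \eqref{rho}, this covers the conditional expectations below for a.e.\ $t$.

\begin{theorem}[Sufficient maximum principle]
Assume A1. Let $\hat u\in\cA$, and let $w$ be a solution of the corresponding
adjoint equation that satisfies A2. Suppose that, for a.e.\ $t$:
\begin{itemize}
\item The functions $g$ and $(x,v)\mapsto\cH(t,x,v)$ are a.s.\ concave.
\item (The maximum condition) For every $v\in U$,
\begin{equation}\label{max}
\E[\cH(t,\hat X(t),v)-\cH(t,\hat X(t),\hat u(t))\,|\,\cG_t]\le0\quad\text{a.s.}
\end{equation}
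\end{itemize}
Then $J(u)\le J(\hat u)$ for all $u\in\cA$.
\end{theorem}

\begin{proof}
Let $u\in\cA$ and $\tilde u=u-\hat u$. Fix $t$ outside a null set, so that the
hypotheses hold and $\rho(t)$ and $D(t)$ are integrable. Inequality \eqref{max}
remains true if $v$ is a $\cG_t$-measurable variable with countably many values
in $U$. By uniform approximation and \eqref{rho}, it is then true for every
$\cG_t$-measurable $U$-valued $v$. Take $v=\hat u(t)+\varepsilon\tilde u(t)$,
divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The quotients are
dominated by $\rho(t)|\tilde u(t)|$, so
\[
\E[\cH_u(t)\tilde u(t)|\cG_t]\le0.
\]
By concavity, $D(t)\le\cH_u(t)\tilde u(t)$ and $D_g\le0$. Thus $\E[D(t)]\le0$
for a.e.\ $t$, and \eqref{inc} gives $J(u)\le J(\hat u)$.
\end{proof}

\subsection{A necessary maximum principle}

As in \cite{AOY}, we perturb the control in the directions
\begin{equation}\label{beta}
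\beta(s)=\eta\,1_{[t,t+h)}(s),\qquad 0\le t<t+h\le T,\quad
\eta\text{ bounded and }\cG_t\text{-measurable}.
\end{equation}
We do not need to assume that the state is differentiable in these directions.

\begin{theorem}[Necessary maximum principle]
Assume A1. Let $\hat u\in\cA$, and let $w$ be a solution of the corresponding
adjoint equation that satisfies A2. Suppose that, for each $\beta$ in
\eqref{beta}, $\hat u+\lambda\beta\in\cA$ when $|\lambda|$ is small. Then
$\frac{d}{d\lambda}J(\hat u+\lambda\beta)|_{\lambda=0}$ exists. It vanishes for
all such $\beta$ if and only if
\begin{equation}\label{crit}
\E[\cH_u(t)|\cG_t]=0\quad\text{a.s., for a.e.\ }t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Take $u=\hat u+\lambda\beta$. The isometry and the Lipschitz property of $a$
give
\[
\E[\tilde X(\tau)^2]\le C'\int_0^\tau\big(\E[\tilde X(s)^2]+\lambda^2\big)\,ds,
\]
so $\sup_\tau\E[\tilde X(\tau)^2]=O(\lambda^2)$ by Gronwall's inequality. By
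the mean value theorem,
\[
|D(s)-\lambda\cH_u(s)\beta(s)|\le
\varepsilon_\lambda(s)\big(|\tilde X(s)|+|\lambda\beta(s)|\big),
\]
where $\varepsilon_\lambda(s)$ is the oscillation of $\nabla\cH(s,\cdot,\cdot)$
on the segment from $(\hat X(s),\hat u(s))$ to $(X(s),u(s))$. As $\lambda\to0$,
$\varepsilon_\lambda$ tends to $0$ in measure. Since
$\varepsilon_\lambda\le2\rho$, it also tends to $0$ in
$L^2([0,T]\times\Omega)$. By the Cauchy--Schwarz inequality, the right-hand
side is therefore $o(\lambda)$ in $L^1([0,T]\times\Omega)$. The same argument,
with $g$ in place of $\cH$, gives $\E|D_g|=o(\lambda)$. Now \eqref{inc} yields
\begin{equation}\label{der}
\frac{d}{d\lambda}J(\hat u+\lambda\beta)\Big|_{\lambda=0}
=\E\Big[\eta\int_t^{t+h}\cH_u(s)\,ds\Big].
\end{equation}
If \eqref{crit} holds, this is zero, because $\eta$ is $\cG_s$-measurable for
$s\ge t$.

Conversely, suppose that \eqref{der} always vanishes. By Lebesgue's
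differentiation theorem for Bochner integrals \cite[Chapter II]{DU}, for a.e.\
$t$ we have $h^{-1}\int_t^{t+h}\cH_u(s)\,ds\to\cH_u(t)$ in $L^2(P)$ as
$h\downarrow0$. For these $t$ we get $\E[\eta\,\cH_u(t)]=0$ for all bounded
$\cG_t$-measurable $\eta$, which is \eqref{crit}.
\end{proof}

\begin{remark}\rm
The exceptional times in \eqref{crit} are not mentioned in \cite{AOY}, but they
cannot be avoided. Take $\sigma=\gamma=f=0$, $g(x)=x$,
$b=1_{\{s=s_0\}}\sin v$ and $\hat u=0$. Then $J$ is constant and $p=1$, while
$\cH_u(s_0)=1$. Our proof does give the equality at every $t<T$ where $\cH_u$
is right-continuous in $L^1(P)$.
\end{remark}

\section{Existence and uniqueness of the adjoint processes}

Like the theorems of \cite{AOY}, those above take a solution of the adjoint
equation as given. Formula \eqref{W} also constructs one, and shows that A2 is
then no restriction. We use the martingale representation theorem
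\cite[Section 5.3]{A}: if $\mathbb F$ is the augmented filtration of $B$ and
$N$, then every $F\in L^2(\cF_T,P)$ equals
$\E[F]+\int_0^T(0,q_F,r_F)\cdot dZ$. The weighted norm below is standard; see
e.g.\ \cite{SWY}. For other BSVIEs whose driver contains diagonal values, and
for the use of regularity in $t$ to define these values, see \cite{H2,HP}.

\begin{proposition}
Assume A1, and let $\mathbb F$ be the augmented filtration of $B$ and $N$. For
each $\hat u\in\cA$ the adjoint equation has a solution satisfying A2, unique
up to null sets. It can be chosen so that $t\mapsto(q,r)(t,s)$ is absolutely
continuous, with a derivative that is square integrable on
$[0,T]^2\times\Omega$.
\end{proposition}

\begin{proof}
We may take $\cF=\cF_T$. For $k\in L^2([0,T]\times\Omega)$, define $W^k$ by
\eqref{W} with $k$ in place of $\cH_x$. Define $w^k$ by replacing the first
component $\pi^k(t)$ of $W^k$ by $\E[\pi^k(t)|\cF_t]$. Then $w^k$ satisfies A2
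and has the stated regularity. Splitting the martingale representation of
$\pi^k(t)$ at time $t$ shows that $w^k$ satisfies \eqref{msol}, and \eqref{adj}
with $k$ in place of $\cH_x$. Conversely, by Step 2 in the proof of
Proposition \ref{incr}, every solution satisfying A2 equals $w^k$ with
$k=\cH_x$. So it suffices to show that the map $\Theta$, which sends $k$ to the
process $\cH_x$ computed from $w^k$, has a unique fixed point. By \eqref{rho},
$\Theta$ maps $L^2([0,T]\times\Omega)$ into itself.

Let $\delta=k-k'$ and $m(s)=\int_s^T|\Lambda_s\delta(\tau)|\,d\tau$. For
$t\ge s$ we have $|(W^k-W^{k'})(t,s)|\le m(s)$. Conditional expectation is a
contraction on $L^2(P)$, so \eqref{ham} and the Cauchy--Schwarz inequality
give, for every $\kappa>0$,
\[
\E[(\Theta k-\Theta k')(s)^2]\le C^2(1+T)^2\,\E[m(s)^2]
\le\frac{C^2(1+T)^2}{\kappa\,e^{\kappa s}}\,
\E\int_s^Te^{\kappa\tau}|\Lambda_s\delta(\tau)|^2d\tau.
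\]
Multiply by $e^{\kappa s}$, integrate in $s$ and use the bound on $\Lambda$:
\[
\E\int_0^Te^{\kappa s}(\Theta k-\Theta k')(s)^2ds
\le\frac{C^2(1+T)^3}{\kappa}\,\E\int_0^Te^{\kappa\tau}\delta(\tau)^2d\tau.
\]
For large $\kappa$, $\Theta$ is a strict contraction in this equivalent norm.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} N. Agram and B. {\O}ksendal. Malliavin calculus and optimal
control of stochastic Volterra equations. \emph{J. Optim. Theory Appl.} 167
(2015), 1070--1094.

\bibitem{AOY} N. Agram, B. {\O}ksendal and S. Yakhlef. New approach to optimal
control of stochastic Volterra integral equations. \emph{Stochastics} 91
(2019). arXiv:1709.05463. Numbering refers to the version of 6 December 2018.

\bibitem{A} D. Applebaum. \emph{L\'evy Processes and Stochastic Calculus}.
Second edition, Cambridge University Press, 2009.

\bibitem{DU} J. Diestel and J. J. Uhl. \emph{Vector Measures}. American
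Mathematical Society, 1977.

\bibitem{D} G. Di Nunno. Stochastic integral representations, stochastic
derivatives and minimal variance hedging. \emph{Stoch. Stoch. Rep.} 73 (2002),
181--198.

\bibitem{DG} G. Di Nunno and M. Giordano. Stochastic Volterra equations with
time-changed L\'evy noise and maximum principles. arXiv:2011.07341.

\bibitem{H1} Y. Hamaguchi. Infinite horizon backward stochastic Volterra
integral equations and discounted control problems. arXiv:2105.02438.

\bibitem{H2} Y. Hamaguchi. Extended backward stochastic Volterra integral
equations and their applications to time-inconsistent stochastic recursive
control problems. arXiv:2004.14346.

\bibitem{HP} C. Hern\'andez and D. Possama\"{\i}. A unified approach to
well-posedness of type-I backward stochastic Volterra integral equations.
arXiv:2007.12258.

\bibitem{KA} R. K. Konan and A. Aman. New approach to optimal control of
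delayed stochastic Volterra integral equations. arXiv:2603.25452.

\bibitem{M} O. L. Mangasarian. Sufficient conditions for the optimal control of
nonlinear systems. \emph{SIAM J. Control} 4 (1966), 139--152.

\bibitem{P} A. Popier. Backward stochastic Volterra integral equations with
jumps in a general filtration. arXiv:2002.06992.

\bibitem{R} L. I. Rozonoer. L. S. Pontryagin's maximum principle in the theory
of optimum systems, I. \emph{Automat. Remote Control} 20 (1959).

\bibitem{SWY} Y. Shi, T. Wang and J. Yong. Optimal control problems of
forward-backward stochastic Volterra integral equations. arXiv:1404.7577.

\bibitem{Y1} J. Yong. Backward stochastic Volterra integral equations and some
related problems. \emph{Stochastic Process. Appl.} 116 (2006), 779--795.

\bibitem{Y2} J. Yong. Well-posedness and regularity of backward stochastic
Volterra integral equations. \emph{Probab. Theory Related Fields} 142 (2008),
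21--77.

\end{thebibliography}

\end{document}
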